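# The Effective Branching Factor of Tree Search with Combinatorial Multi-armed Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A player who controls $n$ units with $K$ actions each faces a branching factor of $K^n$. *Naïve sampling* copes with this by treating the value of a joint action as a sum of per-unit contributions. We determine how much this assumption can save in a whole game tree. At depth $H$, the minimax budget for a small simple regret $\epsilon$ is $(n^2K)^H/\epsilon^2$, up to a factor polylogarithmic in $nK$ per level. The upper bound is attained by a variant of naïve sampling that allows legality constraints, chance and simultaneous moves. The lower bound holds for every algorithm and every depth, and shows that playout noise costs an extra factor of about $n$ at each level. We also determine how accurately the assumption must hold.

## 1. Introduction

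Real-time strategy (RTS) games have far more joint actions than a search algorithm can try. Ontañón (2017) addressed this by placing a *combinatorial multi-armed bandit* (CMAB) at each node of a Monte Carlo search tree, and exploring under the *naïve assumption* that rewards are roughly additive over units. The method works well in practice. Its regret bounds, however, concern a single node and budgets larger than the number of joint actions. That paper leaves the behavior of the method inside a tree as future work.

A single node with additive rewards is now understood: it takes about $n^2K/\epsilon^2$ samples (Maiti, Xu, & Jamieson, 2026). This does not give the cost of a tree. An additive function has only about $nK$ parameters, so one might hope for a factor of $nK$ per level, with noise paid for once. On the other hand, inner nodes receive biased estimates from their children, and extrapolating to untried actions magnifies the bias.

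This paper settles the question. Its contributions are: (1) a search algorithm whose cost grows by about $n^2K$ per level; (2) matching lower bounds at all depths; and (3) nearly matching bounds on how far the naïve assumption may be violated. The lower bounds are the main technical part.

Section 2 gives the model and Section 3 states the main theorem. Sections 4 and 5 present the algorithm and the lower bounds. Related work and conclusions follow, and the proofs are in Appendix A.

## 2. Background

### 2.1 Game Trees with Combinatorial Actions

Two players, *max* and *min*, each control $n$ units with at most $K\ge2$ actions per unit. A choice of one action per unit is a *macro-arm*. In an inner state $s$, the players simultaneously choose macro-arms $a$ and $b$ from known nonempty legal subsets of $[K]^n$. A forward model then draws the next state $s'$.

After $H$ moves we reach a leaf. A *playout* from a leaf $s$ returns an independent reward in $[-1,1]$ with mean $V(s)$. At an inner state, $Q_s(a,b)=E[V(s')]$, and $V(s)$ is the value of the matrix game $Q_s$.

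A tree is *turn-based* if at each state only one player has a choice. It is *unconstrained* if every legal set is a Cartesian product of per-unit sets.

An algorithm may call the forward model or run a playout at any state it has generated. Its *budget* is the maximum total number of such calls. It recommends a random macro-arm $\hat a$ at the root $s$, and its *simple regret* is
$$V(s)-\min_b E[Q_s(\hat a,b)].$$

### 2.2 The Naïve Assumption

A function of a macro-arm is *additive* if it has the form $\sum_i g_i(a_i)$. Naïve sampling keeps separate per-unit statistics at every node. We therefore formalize its assumption node by node, with no relation between different states.

**Definition.** A tree is *$\delta$-naïve* if, at every inner state, each function $Q_s(\cdot,b)$ and each function $Q_s(a,\cdot)$ is uniformly within $\delta$ of an additive function on the legal set.

## 3. The Cost of Searching a Naïve Tree

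Let $T^*$ be the least budget that guarantees simple regret at most $\epsilon$ on all $0$-naïve trees with parameters $n,K,H$. Throughout, $\ell=\log_2(nK)$. The letters $C$ and $c$ denote positive absolute constants that may change between occurrences.

**Theorem 1.** *If $n\ge C\ell^{10}$, then for every $H\ge1$ and every $\epsilon$ with $(nK)^{-H}\le\epsilon\le(C\ell)^{-H}$,*
$$\left(\frac{n^2K}{C\ell^{20}}\right)^{H}\le\ \epsilon^2\,T^*\ \le\ \left(Cn^2K\ell^3\right)^H .$$
*The lower bound holds even when transitions are deterministic and known* (proof in Appendix A).

The naïve assumption thus reduces the effective branching factor from $K^n$ to $n^2K$, up to logarithms, and no further.

For comparison, a deterministic turn-based $0$-naïve tree with noiseless leaves can be solved from $(n(K-1)+1)^H$ leaves, by interpolating at each node. Proposition 2 shows that, in this same class, noise costs a further factor of about $n^H$.

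## 4. Multilevel Naïve Sampling

We keep the local bandits of naïve sampling, but change their update and the reward they receive. Put $\Lambda=\sqrt{nK}$. For unconstrained trees we use instead $\Lambda=\sqrt{n\min(n,K)}$.

### 4.1 Local Bandits

Partition a player's units into *blocks* so that the legal set is a product $\prod_j\mathcal A_j$. A single block always works, and without constraints each unit is its own block. Block $j$ keeps a distribution $\pi_j$ on $\mathcal A_j$, initially uniform. The blocks sample independently.

Let $\mathcal F_j$ be the space of additive functions on $\mathcal A_j$ with $\pi_j$-mean zero. Let $k_j(x,y)=\sum_\phi \phi(x)\phi(y)$, summed over an orthonormal basis of $\mathcal F_j$ in $L^2(\pi_j)$. For a single unit, $k_j(x,y)=\mathbf 1\{x=y\}/\pi_j(x)-1$.

After playing $a_j$ and receiving reward $Y$, the block multiplies each $\pi_j(x)$ by
$$F(x)=1+z+z^2+4\eta^2\sigma^2k_j(x,x),\qquad z=\eta Y k_j(x,a_j), \tag{1}$$
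and renormalizes. The parameters $\eta$ and $\sigma$ are set below.

### 4.2 The Search Procedure

Rewards need a very small bias but can tolerate a large variance. The procedure therefore searches most sampled children coarsely and only a few precisely.

**Search$(s,\epsilon)$:**

1. If $s$ is a leaf, return the mean of $\lceil\epsilon^{-2}\rceil$ playouts.
2. Set $\alpha=\epsilon/32$, $I=\lceil\log_2(2\Lambda/\alpha)\rceil$, $S=\sum_{i=1}^I2^{i/\ell}$ and $\sigma^2=9S$. Set $\eta=\alpha/(\sigma^2nK)$ and $M=\lceil\sigma^2n^2K(\ln K+3)/\alpha^2\rceil$.
3. Draw independent levels $i_1,\dots,i_M$. Each equals $i\in[I]$ with probability $\lambda_i=2^{-(2+1/\ell)i}$, and equals $0$ otherwise. Redraw the list until $\sum_t2^{(2+2/\ell)i_t}\le4MS$.
4. Start fresh local bandits for both players. For $t=1,\dots,M$:
   - Sample $a_t$ and $b_t$ from the local bandits, and let $i=i_t$.
   - If $i=0$, set $Y_t=0$. Otherwise draw a successor $s'$ and set $Y_t=(Z_i-Z_{i-1})/\lambda_i$, where $Z_0=0$ and $Z_r=\text{Search}(s',2^{-r})$ for $r\ge1$.
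   - Update *max* with $Y_t$ and *min* with $-Y_t$.
5. Return the mean $\bar Y$ of the $Y_t$. At the root, recommend $a_t$ for a uniformly random $t$.

**Proposition 1.** *Let $0<\epsilon\le1$ and $\delta\le\epsilon/(128\Lambda)^H$. On every $\delta$-naïve tree, Search has simple regret and root-mean-square value error at most $\epsilon$. Its budget is at most $(Cn^2K\ell^3)^H\epsilon^{-2-2/\ell}$* (proof in Appendix A).

The same bound holds for the total number of rounds. A round takes $O(nK)$ arithmetic operations without constraints, and time polynomial in $n$, $K$ and the sizes $|\mathcal A_j|$ in general.

## 5. Lower Bounds

### 5.1 Turn-Based Trees

An additive node can amplify noise. We construct random additive functions with any prescribed maximum $v$, for which an observation of a child can be simulated from an observation of $v$ with about $n^2K$ times the variance. This can be repeated at every level.

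**Proposition 2.** *Let $L_0=H\ell+\ln(1/\epsilon)$. If $n\ge CL_0^5$ and $\epsilon\le C^{-H}$, then simple regret $\epsilon$ requires at least*
$$\left(\frac{n^2K}{CL_0^{10}}\right)^H\epsilon^{-2}$$
*playouts. This holds on deterministic, unconstrained, turn-based $0$-naïve trees, for any order of turns that starts with max* (proof in Appendix A).

At any fixed depth, this matches Proposition 1 up to logarithms for every sufficiently small constant $\epsilon$.

### 5.2 Arbitrarily Deep Trees

The simulation behind Proposition 2 is approximate, and controlling its errors limits the depth. Simultaneous moves allow an exact simulation, whose loss per level does not depend on $H$.

**Proposition 3.** *If $H\ge2$, $n\ge C\ell^5$ and $\epsilon\le(C\ell)^{-H}$, then simple regret $\epsilon$ on deterministic $0$-naïve trees requires at least*
$$\left(\frac{n^2K}{C\ell^{12}}\right)^{H-1}\epsilon^{-2}$$
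*playouts* (proof in Appendix A).

### 5.3 Loosely Naïve Trees

Ontañón (2017) suggests that a loose form of the naïve assumption is enough. In the worst case, the admissible violation shrinks geometrically with depth.

**Proposition 4.** *Let $T\ge1$, $L=\ln(16HT)$, $n\ge CL$ and $\Lambda=\sqrt{n\min(n,K)}$. Every algorithm using $T$ playouts has simple regret at least*
$$\tfrac14\min\left\{1,\ \delta\left(\frac{\Lambda}{CL}\right)^H\right\}$$
*on some deterministic, unconstrained, one-player $\delta$-naïve tree with noiseless leaves* (proof in Appendix A).

The tolerance in Proposition 1 is therefore optimal up to a factor $CL$ per level, for unconstrained trees and for all trees with $K\le n$.

## 6. Related Work

Additive structure was used for RTS search by Ontañón (2017) and by Shleyfman, Komenda, and Domshlak (2014). Tang, Chen, and Lan (2025) use it for multi-agent search, with a regret bound that treats one node as a linear bandit.

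The closest tight results also concern one node. Maiti et al. (2026) give the cost of finding a good macro-arm. Meisami (2026) shows that estimating the optimal value for $K=2$ costs $\Theta(n^2/(\epsilon^2\log n))$, by combining the moment matching of Cai and Low (2011) with a coordinate-by-coordinate hybrid argument.

Our Lemmas 2 and 3 use the same combination. They extend it to all $K$ and make the maximum exactly prescribed, which a tree requires. The weights in Lemma 2 adapt those of Špalek (2008), and its large-$K$ case follows the idea behind support-size lower bounds (Wu & Yang, 2019).

One-level lower bounds do not multiply automatically (Ben-David & Blais, 2020). Lemma 6 is a standard device from query complexity and cryptography (Gavinsky et al., 2019; Maurer, Pietrzak, & Renner, 2007). Here the children have real values and must be hard to estimate at many precisions at once. We achieve this by encoding each value in digits computed from noisy observations of it.

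Sparse sampling (Kearns, Mansour, & Ng, 2002) plans without structure and enumerates all actions. Weisz, Amortila, and Szepesvári (2021) and Tkachuk et al. (2023) assume linear action values with parameters shared across states, which we do not. Proposition 4 combines the geometric shrinking of Weisz et al. with the known one-level amplification of misspecification (Chierichetti et al., 2015; Lattimore, Szepesvári, & Weisz, 2020).

The algorithm combines known ideas:

- least-squares multiplicative weights (Cesa-Bianchi & Lugosi, 2012) and self-play (Freund & Schapire, 1999);
- variance bonuses (Bartlett et al., 2008; Liu et al., 2024);
- a quadratic substitute for the exponential (Catoni, 2012);
- randomized multilevel estimation (Rhee & Glynn, 2015), with nested multilevel schemes due to Syed and Wang (2023) and Beck et al. (2023).

## 7. Conclusions

Under the naïve assumption, the effective branching factor of Monte Carlo search is $n^2K$ up to logarithms, and a variant of naïve sampling attains it. The results are worst-case and asymptotic, and the constants are too large to predict performance at practical sizes.

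Three questions remain open: the exact logarithmic factors, whether the rate persists for fixed $\epsilon$ as $H\to\infty$, and whether it persists for deterministic turn-based trees of unbounded depth.

## Appendix A.

We first analyze the local bandits and the hardness of one node, and then prove the results stated above.

### A.1 Regret of the Local Bandits

**Lemma 1.** *Use the parameters of step 2, and let $\beta=\alpha/\Lambda$. Suppose that in each round, given the past and the opponent's independent choice,*
$$E[Y_t\mid a_t=a]=g_t(a)+\xi_t(a),\qquad E[Y_t^2\mid a_t=a]\le\sigma^2,$$
*where $g_t$ is additive, $|g_t|\le2$ and $|\xi_t|\le\beta$. Let $\bar g_t$ be the mean of $g_t$ under the current sampling distribution. Then for every legal $x$,*
$$\Big\|\Big(\frac1M\sum_t(g_t(x)-\bar g_t)\Big)_+\Big\|_2\le8\alpha .$$

*Proof.* Fix a round and a block $j$. Let $\Delta$ be that block's contribution to $g_t(x)-\bar g_t$, so $\eta|\Delta|\le1/4$. Let $\xi_j$ be the orthogonal projection of $\xi_t$ onto $\mathcal F_j$. Put $u=4\eta^2\sigma^2k_j(x_j,x_j)$. The variable $z$ in (1), evaluated at $x_j$, satisfies
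$$Ez=\eta\Delta+\eta\xi_j(x_j),\qquad Ez^2\le u/4 .$$

By Cauchy–Schwarz,
$$\eta|\xi_j(x_j)|\le\eta\|\xi_j\|\sqrt{k_j(x_j,x_j)}\le u/4+\rho_j,\qquad \rho_j=\|\xi_j\|^2/(4\sigma^2).$$
The spaces $\mathcal F_j$ are mutually orthogonal, so $\sum_j\rho_j\le\beta^2/(4\sigma^2)$. If the blocks are single units and $\Lambda=n$, we use $|\xi_j|\le2\beta$ and take $\rho_j=2\eta\beta$ instead. In both cases $\sum_j\rho_j\le2\eta\alpha$.

Put $y=z/(1+u)$ and $w=u/(1+u)$. We have $F(x_j)\ge(1+u)(1+y+y^2)$ and $(1+y+y^2)^{-1}\le1-y+y^2$. Hence
$$E[1/F(x_j)]\le1-w-\eta\Delta+2\eta|\Delta|w+w/2+\rho_j\le e^{-\eta\Delta+\rho_j}.$$

Let $d_j=\dim\mathcal F_j$. Under $\pi_j$, the function $k_j(\cdot,a_j)$ has mean zero and the diagonal of $k_j$ has mean $d_j$. The normalizer $N$ of the update therefore has $EN\le1+5\eta^2\sigma^2d_j$.

It follows that the products
$$U=\prod_t\frac{e^{\eta\Delta_t-\rho_{j,t}}}{F_t(x_j)},\qquad U'=\prod_tN_t\,e^{-5\eta^2\sigma^2d_j}$$
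have mean at most one. The final probability of $x_j$ is $|\mathcal A_j|^{-1}\prod_tF_t(x_j)/N_t\le1$, so
$$\eta\sum_t\Delta_t\le\ln|\mathcal A_j|+\ln U+\ln U'+5\eta^2\sigma^2d_jM+\sum_t\rho_{j,t}.$$

Markov's inequality gives $\|(\ln U)_+\|_2\le\sqrt2$, and likewise for $U'$. Sum over the at most $n$ blocks, using $\sum_jd_j\le nK$. The norm in the statement is at most
$$\frac{n(\ln K+3)}{\eta M}+5\eta\sigma^2nK+2\alpha\le8\alpha.\qquad\square$$

### A.2 Hiding the Value of One Node

A *$\sigma$-query* to $f$ at $a$ returns $f(a)$ plus independent $N(0,\sigma^2)$ noise. A *strategy* chooses a bounded number of queries adaptively. *Distance* means total variation distance between the laws of its transcripts. By Pinsker's inequality, changing $f$ uniformly by at most $\gamma$ moves a $t$-query transcript by distance at most $\gamma\sqrt t/\sigma$.

**Lemma 2 (one unit).** *There is an absolute constant $W\ge1$ such that, for all integers $K,D\ge2$, there are distributions $\nu_\pm$ of $\theta\in[0,D^2]^K$ with these properties.*

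1. *The means $\mu_\pm=E_{\nu_\pm}\max_k\theta_k$ are at most $W$, and $\mu_+-\mu_-\ge1/(2W)$.*
2. *If $t/\sigma^2\le cK/D^5$, then any strategy making $t$ $\sigma$-queries to $\theta$ has distance at most $We^{-D}$ between $\nu_+$ and $\nu_-$.*

*Proof.* Let $\mathcal S=\{0,1,4,\dots,D^2\}\cup\{2,3\}$. For $x\in\mathcal S$, let $w_x$ be proportional to $1/\prod_{y\in\mathcal S\setminus\{x\}}(x-y)$, with $w_0=1$. These are divided-difference weights, so $\sum_xw_xx^r=0$ for $0\le r\le D+1$.

For $k\ge1$ we have $\prod_{0\le j\le D,\,j\ne k}|k^2-j^2|=(D-k)!(D+k)!/2\ge D!^2/2$. Therefore
$$|w_{k^2}|\le\frac{12}{|(k^2-2)(k^2-3)|}.$$
For $x\in\{2,3\}$ we have $|w_x|=6/\big(x\prod_{j=1}^D|1-x/j^2|\big)\le C$. So $\sum_x|w_x|(1+x)\le W$ for an absolute constant $W$.

Draw $x$ from the normalized positive part of $w$, or from its normalized negative part. The two parts have equal mass, between $1$ and $W$. Put $C_0=\ln(2W)$, and generate $\theta$ as follows.

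- If $K\le8C_0D^2$, let $\theta=(x,1,\dots,1)$.
- Otherwise let the $\theta_k$ be independent Bernoulli$(C_0x/K)$ variables.

Let $\varphi(x)=E[\max_k\theta_k\mid x]$. In the first case $\varphi(x)=x+\mathbf 1\{x=0\}$, so $\sum w_x\varphi(x)=1$. In the second, $\varphi(x)=1-(1-C_0x/K)^K$, so $|\sum w_x\varphi(x)|\ge1-We^{-C_0}=1/2$. Naming the two distributions appropriately gives property 1.

Let $\mathcal L_x$ be the likelihood ratio of the transcript given $x$, relative to $x=0$. It extends to an entire function of $x$. We claim that
$$E_0|\mathcal L_x|\le e^{D/3}\quad\text{for complex }x\text{ with }|x|=4D^2. \tag{2}$$
By Cauchy's formula, the $r$th Taylor coefficient then has $L^1$ norm at most $e^{D/3}(4D^2)^{-r}$. The weights annihilate the terms with $r\le D+1$. Thus $E_0|\sum w_x\mathcal L_x|\le We^{D/3}4^{-D}\le We^{-D}$, which gives property 2.

In the first case, the Gaussian likelihood satisfies $|\mathcal L_x|\le\mathcal L_{\operatorname{Re}x}\exp(8D^4t/\sigma^2)$. This gives (2) when $c$ is small.

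In the second case,
$$\mathcal L_x=\prod_k\Big(1+\frac{C_0x}{K}(G_k-1)\Big),$$
where $G_k$ is the likelihood ratio of the answers at $k$ for mean $1$ against mean $0$. Put $q=4C_0D^2/K\le1/2$. Each factor has modulus at most
$$1+q|G_k-1|\le(1+q(G_k-1))\,e^{4q(1-G_k)_+}.$$
Hence $E_0|\mathcal L_x|\le E'\exp(4q\sum_k(1-G_k)_+)$, where $E'$ uses independent Bernoulli$(q)$ coordinates.

Put $\kappa=(t/(K\sigma^2))^{1/3}\le c^{1/3}/D$. At most $\kappa K$ coordinates are queried more than $\kappa^2\sigma^2$ times. For every other coordinate, $1-G_k\le-\ln G_k$ gives
$$(1-G_k)_+\le X_k:=\min\Big\{1,\ \kappa^2/2+\max_{i\le\kappa^2\sigma^2}|B_k(i)|/\sigma\Big\}.$$
Here $B_k(i)$ is the sum of the first $i$ standard normal noises of coordinate $k$, drawn in advance.

The $X_k$ are independent, and Doob's inequality gives $EX_k\le3\kappa$. Since $e^{4qX_k}\le1+13qX_k$, we obtain
$$E_0|\mathcal L_x|\le e^{43q\kappa K}=e^{172C_0D^2\kappa}\le e^{D/3}.\qquad\square$$

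**Lemma 3 (one node).** *There are an absolute constant $c_1>0$ and an absolute power of two $A$ such that the following holds. Let $L\ge\max(C,\ln(mK))$, $m\ge CL^4$ and $J=\lceil5L\rceil$. There are distributions $\mathcal D_{-1},\mathcal D_0,\mathcal D_1$ on additive functions $f:[K]^m\to2^{-J}\mathbb Z$ such that:*

1. *Under $\mathcal D_d$, always $\max f=d$ and $|f|<A$.*
2. *Any strategy making at most $c_1\sigma^2m^2K/L^7$ $\sigma$-queries has distance at most $e^{-L}$ between any two of them.*
3. *With fewer than a quarter of that many queries, no strategy finds $\hat a$ with $f(\hat a)\ge1/2$ with probability at least $3/4$ under $\mathcal D_1$.*

*Proof.* Apply Lemma 2 with $D=J$. Put $\mu=(\mu_++\mu_-)/2$ and $\Gamma=(\mu_+-\mu_-)/2$. We build a function $f_0$ in $J$ stages, each using $m'=\lfloor m/J\rfloor$ new units. Let $R_r$ be $d$ minus the maximum of the function built after stage $r$, so $R_0=d$.

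In stage $r$, each unit independently draws $\theta$ from a mixture of $\nu_+$ and $\nu_-$. Its action $k$ contributes $2^{1-r}(\theta_k-\mu)/(m'\Gamma)$. If $|R_{r-1}|\le2^{1-r}$, the weight of $\nu_+$ is $(1+2^{r-1}R_{r-1})/2$, which gives $R_r$ conditional mean zero. Otherwise the weight is $1/2$.

Call a stage *good* if its sum of the variables $\max_k\theta_k$ is within $m'\Gamma/2$ of its conditional mean. These variables lie in $[0,D^2]$ and have second moment at most $WD^2$. By Bernstein's inequality, a stage is bad with probability at most $2e^{-cm'/D^2}$. If all stages are good, induction gives $|R_r|\le2^{-r}$, and $|f_0|\le4W/\Gamma\le16W^2$.

In that event, round each contribution down to a multiple of $2^{-J}$, and add the constant that makes the maximum $d$. The resulting $f$ is within $(2m+1)2^{-J}$ of $f_0$. If some stage is bad, let $f\equiv d$. This gives property 1 with $A>16W^2+1$.

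For property 2, first replace $f$ by $f_0$. Then change the mixture weights to $1/2$, one unit at a time, from the last unit to the first. At each change the later units are independent of the current one, so we may condition on all other units and apply Lemma 2. Its hypothesis holds because $\theta$ is scaled by at most $CL/m$.

The final law does not depend on $d$. The total distance moved is at most
$$2Je^{-cm'/D^2}+(2m+1)2^{-J}m\sqrt K+mWe^{-D}\le e^{-L}/2 .$$

For property 3, suppose such a strategy exists, taking $\sigma=1$ if it makes no queries. Query $\hat a$ another $\lceil100\sigma^2\rceil$ times, which stays within the allowance of property 2. The mean of these answers exceeds $1/4$ with probability at least $0.74$ under $\mathcal D_1$ and at most $0.01$ under $\mathcal D_0$. This contradicts property 2. $\square$

**Lemma 4 (digits).** *Let $|u|<1$, and let $X_1,X_2,\dots$ be independent $N(u,s^2)$. Let $\bar X_j$ be the mean of the first $k_j=\lceil32Ls^24^j\rceil$ of them. Let $d_j\in\{-1,0,1\}$ be nearest to $2^j(\bar X_j-\sum_{i<j}d_i2^{-i})$. With probability at least $1-2pe^{-4L}$,*
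$$\Big|u-\sum_{j\le p}d_j2^{-j}\Big|<2^{-p}.$$
*If $u\in2^{-p}\mathbb Z$, the expansion is then exact.*

*Proof.* With the stated probability, $|\bar X_j-u|<2^{-j-1}$ for all $j\le p$. By induction, the remainder before step $j$, multiplied by $2^j$, lies in $(-2,2)$. It is estimated with error below $1/2$, so subtracting $d_j$ leaves a number in $(-1,1)$. $\square$

### A.3 Propositions and Proofs

**Proof of Proposition 1.** We use induction on the height $h$ of $s$, assuming $\delta\le\epsilon/(128\Lambda)^h$. Leaves are immediate. Recursive calls have accuracy parameter at least $2^{-I}\ge\epsilon/(128\Lambda)$, so the induction hypothesis applies to them.

First omit the redrawing in step 3, and reveal $i_t$ only in round $t$. Given $a_t$ and $b_t$, the mean of $Y_t$ telescopes to $EZ_I$. This is within $2^{-I}\le\beta/2$ of $Q_s(a_t,b_t)$. Also $\|Z_i-Z_{i-1}\|_2\le3\cdot2^{-i}$, so $EY_t^2\le9S=\sigma^2$. As $\delta\le\beta/2$, Lemma 1 applies to both players.

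The martingale error of $\bar Y$ has $L^2$ norm at most $\sigma/\sqrt M\le\alpha$, and $\delta,\beta\le\alpha$. So for all legal $x$ and $y$, the positive parts of
$$\frac1M\sum_tQ_s(x,b_t)-\bar Y\qquad\text{and}\qquad\bar Y-\frac1M\sum_tQ_s(a_t,y)$$
have $L^2$ norm at most $11\alpha$. Averaging over equilibrium strategies bounds the norms of $(V(s)-\bar Y)_+$ and $(\bar Y-V(s))_+$ by $11\alpha$. Therefore
$$\|\bar Y-V(s)\|_2\le22\alpha,\qquad\Big\|\Big(V(s)-\frac1M\sum_tQ_s(a_t,y)\Big)_+\Big\|_2\le22\alpha .$$

Since $E\,2^{(2+2/\ell)i_t}\le2S$, redrawing conditions on an event of probability at least $1/2$. This multiplies both norms by at most $\sqrt2$, and $22\sqrt2\,\alpha\le\epsilon$.

Suppose calls at height $h-1$ with accuracy $e$ cost at most $C_{h-1}e^{-2-2/\ell}$, with constant $2$ at the leaves. The present call then costs at most $12C_{h-1}MS$. Since $S\le2\ell(128\Lambda/\epsilon)^{1/\ell}\le C\ell\epsilon^{-1/\ell}$, we may take $C_h=Cn^2K\ell^3C_{h-1}$. $\square$

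For Proposition 2, we may assume that the budget $T$ is at most $(n^2K)^H\epsilon^{-2}$. Take $L=CL_0$ large enough that $HT\le e^{L/4}$. Put
$$p=\lceil2L\rceil,\qquad m=\lfloor n/p\rfloor,\qquad B=\frac{c_1m^2K}{32L^8}\ge\max\Big\{1,\frac{cn^2K}{L^{10}}\Big\}.$$

**Lemma 5 (noise amplification).** *Let $R\le1$ and $\sigma\ge1/L$. There are distributions $\Pi_v$, for $|v|<R$, on additive functions with $\max f=v$ and $|f|<(A+2)R$, and a simulator with the following properties.*

*The simulator does not know $v$, and answers its $t$th query using only the first $t$ terms of an independent $N(v,B\sigma^2)$ sequence. For any strategy with at most $T$ queries, its transcript is within distance $e^{-L/2}$ of $\sigma$-queries to $f\sim\Pi_v$.*

*Proof.* Draw such a sequence and divide it by $R$. Compute digits $d_1,\dots,d_p$ by Lemma 4, with $u=v/R$ and $s^2=B\sigma^2/R^2$. On disjoint groups of $m$ units, draw independent $f_j\sim\mathcal D_{d_j}$. Let $\Pi_v$ be the law of
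$$f=R\sum_j2^{-j}f_j+\Big(v-R\sum_j2^{-j}d_j\Big).$$
Its maximum is $v$, and $|f|<(A+2)R$.

Fix the sequence. Let model $\mathcal M_j$ be this construction with the constant term removed, and with $f_i\sim\mathcal D_0$ for $i>j$. It depends only on the first $k_j=\lceil t_j\rceil$ terms, where
$$t_j=32Ls^24^j=c_1\Big(\frac{\sigma}{R2^{-j}}\Big)^2\frac{m^2K}{L^7}\qquad(1\le j\le p).$$

Put $t_0=0$ and $t_{p+1}=\infty$. Say that query $t$ is in *phase* $j$ if $t_j<t\le t_{j+1}$. In phase $j$, the simulator draws its answer from the conditional law under $\mathcal M_j$, given the earlier queries and answers. By Bayes' formula this law does not depend on the strategy. It uses at most $t$ terms of the sequence.

Apply Lemma 3 to each $f_i$ with $i>j$. Up to the end of phase $j$, the models $\mathcal M_j$ and $\mathcal M_p$ are then within distance $pe^{-L}$. During phase $j$, the simulator and $\mathcal M_j$ use the same conditional laws, so their distance does not grow. Hence the simulator's distance from $\mathcal M_p$ grows by at most $2pe^{-L}$ per phase.

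Now average over the sequence and restore the constant term, using Lemma 4. The total distance is at most
$$2p(p+1)e^{-L}+2pe^{-4L}+2^{-p}L\sqrt T\le e^{-L/2}.\qquad\square$$

**Proof of Proposition 2.** Put $R_i=10\epsilon(A+2)^i\le1/2$ and $\sigma_i^2=B^{H-i}/(8L)$. The root has action values $10\epsilon f$, where $f\sim\mathcal D_1$ on $n$ units.

A *max* state of depth $1\le i<H$ and value $v$ independently draws its children's values from $\Pi_v$, with $R=R_i$ and $\sigma=\sigma_{i+1}$. A *min* state uses the negative of a draw from $\Pi_{-v}$. Leaves return $\pm1$ with the assigned mean. Every tree so generated is $0$-naïve.

A playout can be simulated from a $\sigma_H$-query to the leaf's value: clip the answer to $[-1,1]$, and draw a sign with that mean. The error is at most $e^{-L}$ per playout.

Next, $T$ queries at depth $i+1$ with noise $\sigma_{i+1}$ can be replaced by $T$ queries at depth $i$ with noise $\sigma_i$. To do so, replace the depth-$i$ states by the simulators of Lemma 5, one at a time, in the order in which they are first used. Given the depth-$i$ values, the rest of the experiment is a strategy for the state being replaced. At most $T$ states are used, so the error is at most $Te^{-L/2}$.

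We end with $T$ queries to $f$ with noise $\sigma_1/(10\epsilon)$, and total error at most $HTe^{-L/2}\le0.01$. By Markov's inequality, an algorithm with simple regret at most $\epsilon$ has $f(\hat a)\ge1/2$ with probability at least $0.8$. Property 3 of Lemma 3 now gives
$$T\ge\frac{c\,\sigma_1^2n^2K}{L^7\epsilon^2}\ge\Big(\frac{cn^2K}{L^{10}}\Big)^H\epsilon^{-2}.\qquad\square$$

For Proposition 3, consider three distributions on trees with $\pm1$ rewards, indexed by $d\in\{-1,0,1\}$. A *history* $\omega$ is a list of leaves and their rewards. Let $P_d(\omega)$ be the probability of those rewards, given the leaves.

**Lemma 6 (exact simulation).** *Let $0\le q\le\min_dP_d$. Suppose $q(\emptyset)=1$ and $\sum_yq(\omega,x,y)\le q(\omega)$ for each history $\omega$ and next leaf $x$. Then a simulator that may ask for $d$ can reproduce $P_d$ exactly, producing $\omega$ without having asked with probability $q(\omega)$.*

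*The choice $q=\min_dP_d$ is admissible. For it, the probability of asking is at most the sum of the strategy's distances from $P_d$ to the other two laws.*

*Proof.* Until it asks, the simulator answers $y$ with probability $q(\omega,x,y)/q(\omega)$, and asks with the remaining probability. Once it has asked, it answers with probability proportional to $(P_d-q)(\omega,x,y)$. By induction, it produces $\omega$ with probability $q(\omega)$ without asking, and with probability $(P_d-q)(\omega)$ after asking.

The minimum is admissible because $\sum_yP_d(\omega,x,y)=P_d(\omega)$ for each $d$. For the last claim, sum $P_d-\min_{d'}P_{d'}\le\sum_{d'\ne d}(P_d-P_{d'})_+$ over the final histories. $\square$

**Proof of Proposition 3.** Take $L=C\ell$, $p=\lceil5L\rceil+\log_2A$ and $m=\lfloor n/p\rfloor-1$. Put $t_*=c_1A^2m^2K/L^7\le e^L/3$. We first build one-player trees with $m$ units and chance transitions, and then remove chance.

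For each height $h$ and scale $s$ with $(pA)^{h-1}s\le1/8$, we construct a *digit game*. This is a triple of distributions on $0$-naïve trees with the same known transitions, whose root value is $ds$. All its values have magnitude at most $5(pA)^{h-1}s$. It will have an exact simulator such that, for every strategy and every $d$,
$$P_d(\text{ask})\le\rho_hs^2\,E_d[\text{number of playouts}]. \tag{3}$$

*Height one.* Leaf $a$ has mean $-2s+\zeta(d+2)s\chi(a)$. Here $\zeta$ is a uniform sign, and $\chi(a)$ is $1$ if $a_1=1$ and $-1$ otherwise. The root value is $ds$.

Let $P_*$ be the law when every leaf has mean $-2s$. For a history of length $k$, there are numbers $|\alpha_i|\le4s$ such that
$$\frac{P_d}{P_*}=\frac12\prod_i(1+\alpha_i)+\frac12\prod_i(1-\alpha_i)\ge\prod_i\sqrt{1-\alpha_i^2}\ge(1-16s^2)^k.$$
With $q=(1-16s^2)^kP_*$, the simulator of Lemma 6 asks with probability at most $16s^2$ at each playout. So (3) holds with $\rho_1=16$.

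*The inductive construction.* Draw $f\sim\mathcal D_d$. For each $a$ independently, apply Lemma 4 with unit variance to $f(a)/A\in2^{-p}\mathbb Z$, obtaining digits $d_j(a)$. If the expansion is not exact, call $a$ *exceptional* and substitute a fixed exact expansion.

Macro-arm $a$ leads to one of $p$ subgames, chosen uniformly at random. Subgame $(a,j)$ is an independent digit game of height $h-1$, scale $pAs2^{-j}$ and digit $d_j(a)$. The action value of $a$ is therefore exactly $sf(a)$.

*The inductive bound.* Fix a strategy, let $N$ be its number of playouts, and replace each subgame by its simulator. Charge $k_j=\lceil32L4^j\rceil$ when subgame $(a,j)$ asks for its digit, and let $X$ be the total charge. Apply (3) to each subgame, conditioning on all digits and on the other simulators' coins. This gives
$$E_dX\le33Lp^2A^2\rho_{h-1}s^2E_dN. \tag{4}$$

Stop the process just before its charge would exceed $t_*$. Unless $a$ is exceptional, $d_j(a)$ is computed from the first $k_j$ $A$-queries to $f$ at $a$. So the stopped process can be run with at most $t_*$ such queries, unless it meets an exceptional macro-arm. It meets at most $t_*$ macro-arms, and each new one is exceptional with conditional probability at most $2pe^{-4L}$.

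Up to the first request for a digit, the process is independent of $d$, of $f$ and of all digits. Condition on this initial part. By Lemma 3, the stopped processes for $d$ and $d'$ are within distance $e^{-L}+4pt_*e^{-4L}\le1/t_*$. The original strategy's distance between $P_d$ and $P_{d'}$ is therefore at most
$$P_d(X>t_*)+\frac{P_d(X>0)}{t_*}\le\frac{2E_dX}{t_*}.$$
Lemma 6 and (4) now give (3) with
$$\rho_h=\frac{CL^{10}}{m^2K}\,\rho_{h-1}.$$

*The root.* Take height $H$, digit $d=1$ and scale $s=20\epsilon$. An algorithm with $T$ playouts and simple regret at most $2\epsilon$ has $f(\hat a)\ge1/2$ with probability at least $0.8$. If $E_1X\le t_*/400$, then stopping before the charge reaches $t_*/4$ gives a query strategy that succeeds with probability at least $0.78$. This contradicts property 3 of Lemma 3. So $E_1X>t_*/400$, and (4) gives
$$T\ge\Big(\frac{m^2K}{CL^{10}}\Big)^{H-1}\epsilon^{-2}. \tag{5}$$

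*Removing chance.* Let $R=5(pA)^{H-1}s$, which bounds all values above. Keep the root's macro-arms. Merge each later chance move with the decision that follows it. A new state consists of $p$ sibling games $G_1,\dots,G_p$ and a known offset $o$, initially zero.

In such a state, *min* chooses $j\in[p]$. Its legal macro-arms are those in which exactly one of $p$ units leaves a default action, so every function of $j$ is additive. Simultaneously, *max* uses $pm+p\le n$ units to choose macro-arms $a^1,\dots,a^p$ and signs $z_1,\dots,z_p$, with mean $\bar z$.

Play follows $a^j$ in $G_j$, and $R(z_j-\bar z)$ is added to the offset. A leaf with old reward $Y$ returns $Y/2+o$. This lies in $[-1,1]$, because $|o|\le2RH\le1/2$ by the assumption on $\epsilon$.

We claim that the new state has value $o+\bar V/2$, where $\bar V$ is the mean of the $V(G_j)$. By induction its action values are
$$o+R(z_j-\bar z)+\tfrac12Q_{G_j}(a^j),$$
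which are additive for *max*. A uniform $j$ holds *max* to $o+\bar V/2$. Conversely, *max* attains this against every $j$ by choosing each $a^j$ optimally, and choosing random signs with $Ez_j=(\bar V-V(G_j))/(2R)$.

The new tree is deterministic and $0$-naïve. Each of its playouts can be simulated by one old playout, and simple regret $\epsilon$ in it means simple regret $2\epsilon$ in the old tree. Since $m\ge cn/L$, the result follows from (5). $\square$

**Proof of Proposition 4.** Put $\mu=n/K$, $w=\sqrt{2\mu L}+L$ and $\gamma=n/(4w)$. Then $\gamma\ge\max\{2,\Lambda/(CL)\}$.

Give each inner state an independent uniform secret $x\in[K]^n$, and let $o(a)$ count the units on which $a$ agrees with $x$. Call $a$ *typical* if $|o(a)-\mu|\le w$. By Bernstein's inequality, a fixed $a$ is atypical with probability at most $2e^{-L}$. The secret itself is atypical.

Assign the root the value $v_*=\min\{1,\delta\gamma^H\}$. At a state with assigned value $v\ge0$, put
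$$f(a)=v\,\frac{o(a)-\mu+w}{n-\mu+w}.$$
This function is additive, lies in $[-v,v]$, and equals $v$ at $x$. On typical macro-arms it lies in $[0,v/\gamma]$.

Below an atypical $a$, let every leaf have reward $f(a)$. A typical child that is an inner state is assigned the value $f(a)$ and treated recursively. A typical child that is a leaf gets reward zero. Only this last rule violates additivity, and it does so by at most $v_*/\gamma^H\le\delta$. Every inner state has its assigned value.

Run the algorithm with all rewards equal to zero. Its playout paths and recommendation involve at most $HT+1$ pairs of a state and a macro-arm, chosen independently of the secrets. With probability at least $3/4$, all of them are typical. The true run is then identical, and the recommendation loses at least $v_*-v_*/\gamma\ge v_*/2$. $\square$

**Proof of Theorem 1.** The upper bound is Proposition 1, since $\epsilon^{-2/\ell}\le4^H$. If $H\le\ell$, then $L_0\le2\ell^2$, and Proposition 2 gives the lower bound. If $H>\ell$, then $n^2K\le4^H$, so the level missing from Proposition 3 is absorbed into the constant. $\square$
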